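\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bfe}{\mathbf{e}}
\DeclareMathOperator{\Gal}{Gal}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Synaptic Neural Balance in Closed Form]{Synaptic Neural Balance in Closed Form:\\ Stars, Bridges, and Galois Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When the neurons of a ReLU network are balanced one at a time with respect to an $L_p$ cost, the weights converge to a unique globally balanced state. For a chain without biases, this state is given by an explicit formula. We ask which other architectures admit a formula built from arithmetic operations and radicals, and we give a complete answer in two settings. The first setting comprises all architectures, feedforward or recurrent, in which every hidden neuron has a bias. After an elementary merging of neurons, the Galois group of the balanced state of $n$ connected hidden neurons is the full symmetric group $S_D$, where $D$ is the normalized volume of a polytope and $2^n\le D\le\binom{2n}{n}$. As a result, a formula exists exactly when the hidden neurons form disjoint stars. The second setting comprises all layered architectures without biases, with arbitrary sparsity. Here a formula exists exactly when the network can be assembled by series composition, parallel composition, and one exceptional operation: a Wheatstone bridge with equally spaced corners, which is solved by a quartic. For fully connected networks with at least two hidden layers and at least two neurons per hidden layer, with or without biases, any exact algebraic solution must solve an equation of degree exponential in the number of hidden neurons.
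\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Many different sets of weights implement the same neural network function, and it is useful to have a canonical way of choosing among them. Synaptic balance provides one. A neuron with a ReLU activation, or any other positively homogeneous (BiLU) activation, can have its incoming weights multiplied and its outgoing weights divided by the same positive factor without any effect on the rest of the network. Balancing the neuron means choosing the factor that equalizes the $L_p$ costs of the two sides. Baldi, Alexos, Domingo, and Rahmansetayesh \cite{baldi} show that repeated balancing leads to a unique global state, whatever the schedule. They also solve for this state in one case, which they describe as rare: a chain with one neuron per layer and no biases or, equivalently, tied layer balancing. The purpose of this article is to determine how rare such cases are.

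\medskip\noindent
{\bf Basic Example:} Take one input, one output, and two hidden neurons, with the $L_1$ cost. The input feeds neuron 1, neuron 1 feeds neuron 2, and both neurons feed the output. Let the input weight and the bias of neuron 1 be $1/2$, let the weight from neuron 2 to the output be $5$, and let the other two weights and the bias of neuron 2 be $1$. After scaling the neurons by $x_1$ and $x_2$, the cost is
\[
x_1+x_2+\frac{x_2}{x_1}+\frac1{x_1}+\frac5{x_2}.
\]
Neuron 1 is balanced when $x_2=x_1^2-1$, and neuron 2 when $x_2^2(x_1+1)=5x_1$. Hence
\begin{equation}
x_1^5+x_1^4-2x_1^3-2x_1^2-4x_1+1=0 .
\end{equation}
This polynomial is irreducible modulo 3 and factors as $(x^2+x+1)(x^3+x+1)$ modulo 2. Its Galois group therefore contains a 5-cycle and a transposition, and equals $S_5$. Each balancing step takes only a square root, but the limit cannot be written with radicals.

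\medskip
Earlier work on the balanced state concerns its existence, uniqueness, geometry, and numerical approximation, both for networks \cite{stock,saul,baldi,leroy} and for the equivalent problem of balancing a matrix \cite{osborne,cai}. Exact values have been studied for the different problem of Sinkhorn scaling, where there are explicit equations for small matrices and bounds on the algebraic degree \cite{nathanson,rowland,fang}. Galois groups have been used to rule out formulas in geometric optimization \cite{bajaj} and in graph rigidity \cite{jackson}, and they have been computed for Gaussian belief propagation on particular graphs \cite{watanabe}; see \cite{duff} for a general account. Esterov \cite{esterov} classifies the solvable sparse polynomial systems with independent generic coefficients. His theorem does not apply to the balance equations, because a weight between two hidden neurons occurs in two of them. The cost function itself appears in mirror symmetry as the superpotential of a quiver \cite{rietsch}, and the monodromy of its critical points has been examined for some toric varieties \cite{jerby}. We know of no earlier determination of the Galois groups of balanced states, or of the architectures that have a closed form.

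Here we address the following questions. Which architectures have a closed form? Do biases matter? When radicals fail, can the problem at least be reduced to equations of moderate degree, or to the balancing of smaller networks? With biases, we compute the Galois group for arbitrary connectivity (Theorem \ref{thm:bias}), and we deduce that only stars are solvable and that no such reduction exists (Theorems \ref{thm:stars} and \ref{thm:noreduction}). Without biases, there are solvable layered networks of arbitrary depth and width, and we identify all of them (Theorem \ref{thm:layered}). The boundary can already be seen with two hidden layers of two neurons. If three of the four connections between these layers are present, then the balanced state is given by a quartic. If all four are present, then it has no closed form.

\section{General Framework}

Consider a network with hidden BiLU neurons $1,\dots,n$. The visible units are the inputs, the outputs, and the clamped unit that carries the biases. We assume that every hidden neuron lies on a directed path that starts and ends at visible units. Since visible units are never scaled, we merge them into a single node $0$. We discard loops, which are unaffected by scaling. This gives a strongly connected directed graph $G$ with edge set $E$.

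Fix $p>0$. A connection $e$ with weight $w_e$ has \emph{cost} $a_e=|w_e|^p$. Parallel connections can be replaced by one edge carrying the sum of their costs. If neuron $i$ is scaled by $\Lambda_i$ and $x_i=\Lambda_i^p$, then the regularizer becomes
\begin{equation}\label{eq:R}
R(x)=\sum_{e\in E}f_e,\qquad f_e=a_e\,\frac{x_i}{x_j}\quad\text{for } e=(j\to i),\qquad x_0=1 .
\end{equation}
We call $f_e$ the \emph{flow} on $e$. A point $x$ is critical for $R$ exactly when the incoming and outgoing flows are equal at every neuron. In the variables $\log x_i$, the function $R$ is coercive and has a positive definite Hessian. Thus it has a unique positive critical point $x^*(a)$, the \emph{balanced state}. This point is an algebraic function of the costs, and the function does not depend on $p$.

\begin{definition}[Solvable Architecture]
Regard the costs as independent variables and let $K=\C(a)$. The group $\Gal(G)$ is the Galois group of the normal closure of $K(x^*)$ over $K$. The architecture is solvable if $x^*$ can be expressed by radicals over $K$ or, equivalently, if $\Gal(G)$ is a solvable group.
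\end{definition}

The group is unchanged if we adjoin further independent variables, or replace $\C$ by a larger algebraically closed field of constants. Solvability is also unchanged if we adjoin radicals. We use three other standard facts.

\subsection{Monodromy}\label{sec:monodromy}
Let $T=(\C^*)^n$, and let $X\subset\C^E\times T$ be the set of pairs $(a,x)$ such that $x$ is critical for $R$. In the coordinates $(x,f)$, the set $X$ is the product of $T$ with the vector space of conserved flows. Hence it is smooth and irreducible, of dimension $|E|$. It follows that, for generic costs, the conjugates of $x^*$ are all the critical points in $T$.

By Harris \cite{harris}, $\Gal(G)$ is the monodromy group of $X\to\C^E$. It is 2-transitive if the variety of ordered pairs of distinct critical points, over generic costs, is irreducible. It contains a transposition if some fiber has the generic number of points counted with multiplicity, one of them double and the others simple. A group with both properties is the full symmetric group.

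\subsection{Counting Critical Points}\label{sec:count}
Let $\bfe_1,\dots,\bfe_n$ be the standard basis of $\R^n$, let $\bfe_0=0$, and put
\begin{equation}
P=\operatorname{conv}\{\bfe_i-\bfe_j:(j\to i)\in E\},\qquad D=n!\,\vol(P).
\end{equation}
The origin is interior to $P$ because $G$ is strongly connected. For a proper face $F$ of $P$, let $R_F$ be the sum of the terms of $R$ with exponents in $F$. Kouchnirenko's theorem \cite{kouchnirenko} states that if all the costs are nonzero and no $R_F$ has a critical point in $T$, then $R$ has exactly $D$ critical points in $T$, counted with multiplicity. For each $F$, the hypothesis holds outside the zero set of a nonzero polynomial in the costs that occur in $R_F$. In particular, $\Gal(G)\subseteq S_D$.

\subsection{Equations of Lower Degree}\label{sec:tower}
Suppose that $S_N$, with $N\ge5$, is a subquotient of $\Gal(G)$, that is, a quotient of a subgroup. Then $x^*$ cannot be obtained by finitely many arithmetic operations, radicals, and roots of polynomials of degree less than $N$ (compare \cite{duff}). Indeed, the composition factors of the Galois closure of such a tower are cyclic or subquotients of $S_{N-1}$. None of them has the simple group $A_N$ as a subquotient.

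\section{Deletion and Contraction}

The following proposition shows that a network is at least as hard to solve as its parts.

\begin{proposition}[Deletion and Contraction]\label{prop:minor}
Let $G'$ be a strongly connected subgraph of $G$ containing $0$, and let $G/G'$ be obtained by merging all the nodes of $G'$ into $0$. Then $\Gal(G')$ and $\Gal(G/G')$ are subquotients of $\Gal(G)$.
\end{proposition}

\begin{proof}
Write $R=R'+R''$, where $R'$ collects the edges of $G'$, and let $x_\tau$ minimize $R'+\tau R''$ for $\tau>0$. Let $\bar x$ agree with the balanced state of $G'$ on the nodes of $G'$, and minimize $R''$ in the remaining coordinates. Comparing $x_\tau$ with $\bar x$ gives
\[
R''(x_\tau)\le R''(\bar x),\qquad R'(x_\tau)\le R'(\bar x)+\tau R''(\bar x).
\]
Thus $x_\tau$ stays in a compact set as $\tau\to0$, and its only possible limit point is $\bar x$.

The Galois group of $x_\tau$ over $K(\tau)$ is $\Gal(G)$. Expanding $x_\tau$ in Puiseux series in $\tau$ defines a valuation on the normal closure, whose residue field $K_1$ contains the coordinates of $\bar x$. The extension $K_1/K$ is Galois. Its group is the quotient of the decomposition group by the inertia group, and hence a subquotient of $\Gal(G)$. Since $K_1$ contains the balanced state of $G'$, the first claim follows.

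Let $K_0$ be the algebraic closure of the field generated over $\C$ by the costs of $G'$. The remaining coordinates of $\bar x$ form the balanced state of $G/G'$, with each cost multiplied by a nonzero element of $K_0$. These costs are independent over $K_0$, so the Galois group of these coordinates over $K_0K$ is $\Gal(G/G')$. It is a quotient of $\Gal(K_0K_1/K_0K)$, which is a subgroup of $\Gal(K_1/K)$.
\end{proof}

\section{Networks with Biases}

In this section every hidden neuron has a bias, which is counted among its incoming weights as in \cite{baldi}. Thus $G$ has an edge $0\to i$ for every $i$, and we write $b_i$ for its cost. Parallel edges are merged, and $E'$ denotes the set of edges leaving hidden neurons. The \emph{hidden graph} is $G$ with node $0$ removed. Its connected components, with directions ignored, are balanced independently of each other.

\subsection{Leaves and Stars}

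\begin{definition}[Leaves, Twins, and Stars]
A leaf is a hidden neuron with no incoming edge from a hidden neuron and with exactly one outgoing edge. Two leaves are twins if they project to the same hidden neuron. A star consists of one hidden neuron projecting only to node $0$, together with any number of leaves, possibly zero, projecting to it.
\end{definition}

A leaf $j$ projecting to $i$ with cost $a_j$ contributes $b_jx_j+a_jx_i/x_j$ to $R$. The minimum over $x_j$ is $2\sqrt{a_jb_jx_i}$, attained at $x_j=\sqrt{a_jx_i/b_j}$. Therefore a family of twins acts as a single leaf with $\sqrt{ab}=\sum_j\sqrt{a_jb_j}$, and twins can be merged using square roots.

\begin{proposition}\label{prop:star}
Stars are solvable.
\end{proposition}

\begin{proof}
Let the center have multiplier $u^2$, and let $b$ and $c$ be the costs of its edges from and to node $0$. Put $\kappa=\sum_j\sqrt{a_jb_j}$. After the leaves are balanced, the cost is $bu^2+c/u^2+2\kappa u$. Thus $u$ is the positive root of $bu^4+\kappa u^3=c$.
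\end{proof}

\subsection{Pairs of Critical Points}
In this subsection the hidden graph is connected, has no twins, and has $n\ge2$ neurons. The targets of the leaves are then distinct hidden neurons, and none of them is a leaf. Let $d(j)$ be the length of a shortest directed path from $j$ to $0$, and choose an edge $j\to\sigma(j)$ with $d(\sigma(j))=d(j)-1$.

Pairs of critical points and degenerate critical points are governed by two similar matrices, which we treat together. For $\epsilon\in\{0,1\}$, put
\[
\phi(z)=2z+\epsilon z^2,\qquad \psi(z)=z(1+\epsilon z),\qquad
\Omega_\epsilon=\{z\in\C^n:1+\epsilon z_i\ne0\text{ for all }i\}.
\]
The vectors $z$, $v$, and $v'$ below are extended by a zero coordinate at node $0$. Let $M_\epsilon(z)$ be the matrix with rows $1,\dots,n$ and columns indexed by $E'$, in which the column of $j\to i$ has
\begin{equation}
\phi(z_j)-z_i\ \text{ in row } j,\qquad -\psi(z_j)\ \text{ in row } i\ \text{ (if } i\neq0),
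\end{equation}
and zeros elsewhere.

Let $x$ be a critical point, with flows $f=(f_e)_{e\in E'}$, and let $y_i=t_ix_i$ with $t_i=1+z_i\neq0$. Eliminating $b_i$ between the balance equations of neuron $i$ at $x$ and at $y$ gives
\[
\sum_{i\to k}f_{i\to k}\Bigl(1-\frac{t_k}{t_i^2}\Bigr)=\sum_{j\to i,\ j\ne0}f_{j\to i}\Bigl(1-\frac1{t_j}\Bigr).
\]
Hence $y$ is critical if and only if
\begin{equation}\label{eq:pair}
M_1(z)\,g=0,\qquad\text{where } g_{j\to i}=f_{j\to i}/t_j^2 .
\end{equation}
The Hessian $H(f)$ of $z\mapsto R(y)$ at $z=0$ satisfies
\begin{equation}\label{eq:hessian}
v^{\top}H(f)v=2\sum_{(j\to i)\in E'}f_{j\to i}\,v_j(v_j-v_i),\qquad H(f)v=M_0(v)f .
\end{equation}
Finally, let
\[
V_\epsilon=\{z\in\Omega_\epsilon: z_{\sigma(j)}=\phi(z_j)\text{ for every leaf }j\}.
\]
Since there are no twins, $V_\epsilon$ is the graph of a polynomial map restricted to an open set. Thus it is irreducible, and its codimension is the number of leaves. We call a vector \emph{full} if none of its entries is zero.

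\begin{proposition}[Loss of Rank]\label{prop:rank}
Let $V\neq\{0\}$ be an irreducible closed subvariety of $\Omega_\epsilon$. Suppose that, at a generic point of $V$, the matrix $M_\epsilon(z)$ has rank $n-k$ and has a full vector in its right kernel. If $\dim V\ge n-k$, then $V=V_\epsilon$, and the left kernel at a generic point is spanned by the vectors $\bfe_j$ of the leaves.
\end{proposition}

\begin{proof}
We work over the function field of $V$. A vector $v$ is in the left kernel when
\begin{equation}\label{eq:left}
v_j\,(\phi(z_j)-z_i)=v_i\,\psi(z_j)\qquad\text{for all }(j\to i)\in E'.
\end{equation}
We count the solutions as is usual for gain graphs \cite{zaslavsky}. Call an edge a \emph{link} if its column has two nonzero entries, and partition the hidden neurons into \emph{clusters} connected by links. The equation of any other edge involves at most one coordinate of $v$. Thus the left kernel is a direct sum over the clusters, and each cluster contributes dimension $0$ or $1$. Call the $k$ clusters that contribute dimension $1$ \emph{free}. On a free cluster a nonzero solution vanishes nowhere. Consequently, all the nonzero entries in the rows of a free cluster belong to links.

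\smallskip\noindent
(1) \emph{Independent coordinates.} In each free cluster, choose a neuron $j$ with $d(j)$ minimal, and let $J$ be the set of these $k$ neurons. For $j\in J$, the edge $j\to\sigma(j)$ leaves the cluster. It is therefore not a link, and $\phi(z_j)=z_{\sigma(j)}$. By induction on $d(j)$, the coordinate $z_j$ is algebraic over the coordinates $z_i$ with $i\notin J$ and $d(i)<d(j)$. Since $\dim V\ge n-k$, the $n-k$ coordinates outside $J$ are algebraically independent, and $\dim V=n-k$.

\smallskip\noindent
(2) \emph{Free clusters are single neurons.} Let $C$ be a free cluster, with chosen neuron $j$. By (1), the coordinates in $C\setminus\{j\}$ are independent over $\C(z_j)$. A link $u\to w$ in $C$ forces $v_w/v_u=(\phi(z_u)-z_w)/\psi(z_u)$. Around any undirected cycle of links, the product of these ratios, with exponents $\pm1$, must be $1$.

Suppose the cycle has an edge $u\to w$ that avoids $j$. Then the irreducible polynomial $\phi(z_u)-z_w$ occurs once in the product and divides no other factor, which is impossible. The only other cycles have the form $j\to u\to j$. For these, the degree in $z_u$ of the numerator of the product exceeds that of the denominator by one, which is again impossible.

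So the links of $C$ form a tree. If $|C|\ge2$, the row of an endpoint of this tree has exactly one nonzero entry, and the right kernel has no full vector. Hence $C=\{j\}$. It follows that $J$ is exactly the set of zero rows.

\smallskip\noindent
(3) \emph{No coordinate vanishes.} Suppose $z_i=0$ for a hidden neuron $i$. Then $i\in J$ by (1), so row $i$ is zero. This gives $z_w=\phi(0)=0$ for every edge $i\to w$. It also gives $\psi(z_u)=0$, and so $z_u=0$, for every hidden $u$ with $u\to i$. By connectedness $V=\{0\}$, which was excluded.

\smallskip\noindent
(4) \emph{The zero rows are the leaves.} By (3), every $\psi(z_u)$ is nonzero. Thus a neuron $j\in J$ receives no edge from a hidden neuron, and in particular the targets of $j$ are not in $J$. Every target $i$ of $j$ satisfies $z_i=\phi(z_j)$. By (1) there can be only one target, so $j$ is a leaf. Conversely, the row of a leaf has at most one nonzero entry, and so it is zero because the right kernel has a full vector.

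Thus $J$ is the set of leaves, and $V\subseteq V_\epsilon$. Both varieties are irreducible of dimension $n-k$, so they are equal.
\end{proof}

\subsection{The Galois Group}

\begin{theorem}[Galois Group of the Balanced State]\label{thm:bias}
Consider any architecture, feedforward or recurrent, in which each of the $n$ hidden neurons has a bias. Assume that the hidden graph is connected and has no twins. Then $\Gal(G)=S_D$, where $D=n!\vol(P)$ satisfies
\[
2^n\le D\le\binom{2n}{n}.
\]
\end{theorem}

\begin{proof}
For $n=1$ the balance equation has the form $x^2=c/b$, and the result is clear. Assume $n\ge2$.

\smallskip\noindent
(1) \emph{The group is 2-transitive.} Let $Y$ be the variety of triples $(a,x,y)$, where $a$ is generic and $x\ne y$ are critical points. All its components have dimension $|E|=n+|E'|$. The biases are determined by the balance equations at $x$. So, by \eqref{eq:pair}, $Y$ is an open subset of
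\[
\{(x,z,g)\in T\times\Omega_1\times(\C^*)^{E'}: z\ne0,\ M_1(z)g=0\}.
\]
Take a component of $Y$. Let $V$ be the closure of its image in $\Omega_1$, and let $n-k$ be the generic rank on $V$. Counting dimensions gives
\[
n+|E'|\le n+\dim V+(|E'|-n+k),
\]
so $\dim V\ge n-k$. By Proposition \ref{prop:rank}, $V=V_1$ and equality holds. The component is therefore dense in the product of $T$ with the bundle of right kernels over a dense open subset of $V_1$. This product is irreducible and does not depend on the component. Hence $Y$ is irreducible.

\smallskip\noindent
(2) \emph{A family of double critical points.} We use $(x,f)\in T\times\C^{E'}$ as coordinates on $X$. Start from the flows of a positive balanced state, where $H(f)$ is positive definite, and increase the flow on one edge between two hidden neurons. By \eqref{eq:hessian}, $H(f)$ eventually acquires a negative eigenvalue. So there is a positive vector $f^0$ such that $H(f^0)$ is positive semidefinite and singular. The off-diagonal entries of $H(f^0)$ are nonpositive and the hidden graph is connected. By the Perron--Frobenius theorem, the kernel is spanned by a positive vector.

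Whenever $H(f)v=0$, pairing this equation with the vector $(v_i^2)$ gives
\[
\sum_{E'}f_{j\to i}\,(2v_j^3-v_j^2v_i-v_jv_i^2)=0 .
\]
Along the line $z=sv$, the coefficient of $s^3$ in $R$ is therefore
\begin{equation}
-\sum_{E'}f_{j\to i}\,v_j^2(v_j-v_i)=-\frac13\sum_{E'}f_{j\to i}\,v_j(v_j-v_i)^2 .
\end{equation}
At $f^0$ this is strictly negative, since some edge ends at node $0$.

Let $\Delta$ be an irreducible component of the hypersurface $\det H(f)=0$ passing through $f^0$. At a generic $f\in\Delta$, the vector $f$ is full, the kernel of $H(f)$ is a line, and the cubic term along this line is nonzero. Thus the corresponding critical points are isolated and have multiplicity exactly two.

\smallskip\noindent
(3) \emph{The null vector is generic in $V_0$.} The pairs $(f,v)$, with $f$ generic in $\Delta$ and $H(f)v=0$, form an irreducible variety of dimension $|E'|$. They satisfy $M_0(v)f=0$. Let $V$ be the closure of the set of these vectors $v$, and let $n-k$ be the generic rank of $M_0$ on $V$. Then $|E'|\le\dim V+|E'|-n+k$, so Proposition \ref{prop:rank} gives $V=V_0$. In particular, $v_0=0,v_1,\dots,v_n$ are generically distinct.

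\smallskip\noindent
(4) \emph{No critical point is lost.} Let $\mathcal B\subset\C^E$ be the closure of the image of $T\times\Delta$. The double points are isolated, so $\mathcal B$ is an irreducible hypersurface. At any degenerate critical point with null vector $v$, differentiate the balance equations along a tangent vector $(\dot a,\dot x)$ of $X$ and pair the result with $v$. The terms in $\dot x$ cancel, leaving
\begin{equation}\label{eq:normal}
\sum_{e=(j\to i)\in E}\dot a_e\,\frac{x_i}{x_j}\,(v_i-v_j)=0 .
\end{equation}
Thus $\nu_e=(x_i/x_j)(v_i-v_j)$ is a normal vector to $\mathcal B$ at a generic point. By (3) it is full, so the irreducible equation of $\mathcal B$ involves every cost. Each exceptional polynomial of Section \ref{sec:count} omits at least one cost, and hence does not vanish identically on $\mathcal B$. The same holds for each coordinate $a_e$. So a generic $a\in\mathcal B$ has exactly $D$ critical points, counted with multiplicity.

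\smallskip\noindent
(5) \emph{The other critical points are simple.} Suppose instead that, at a generic point of $T\times\Delta$, there is a second degenerate critical point $y$, with $y_i=(1+z_i)x_i$ and $z\ne0$. Choose an irreducible family of tuples $(x,f,v,z)$ of this kind that dominates the variety of triples $(x,f,v)$. At a generic member, every tangent vector of $\mathcal B$ lifts to the family. Let $v'\neq0$ be a null vector at $y$. By \eqref{eq:normal}, the vector with entries $(y_i/y_j)(v_i'-v_j')$ is also normal to $\mathcal B$. It is nonzero, so we can scale $v'$ to make it equal to $\nu$.

Comparing entries on the bias edges gives $v_i=(1+z_i)v'_i$. Substituting this into the entries on $E'$ gives exactly \eqref{eq:left} with $\epsilon=1$. So $v$ is in the left kernel of $M_1(z)$.

Let $V$ be the closure of the set of vectors $z$ in the family, and let $n-k$ be the generic rank of $M_1$ on $V$. By \eqref{eq:pair} the right kernel has a full vector, so the rows of the leaves are zero. The leaf coordinates of $v$ can therefore be changed at will without leaving the left kernel. By (3), the other coordinates of $v$ are generic. Hence the left kernels over generic points of $V$ cover a dense subset of $\C^n$, and $\dim V+k\ge n$. Proposition \ref{prop:rank} now shows that $v$ is supported on the leaves. This contradicts (3).

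By (2), (4), and (5), the group contains a transposition. Together with (1), this gives $\Gal(G)=S_D$.

\smallskip\noindent
(6) \emph{Bounds on $D$.} The polytope $P$ lies in the polytope of the complete directed graph, which has normalized volume $\binom{2n}n$ \cite{ardila}. For the lower bound, take any $I\subseteq\{1,\dots,n\}$. The vectors $\bfe_j$ for $j\notin I$ and $\bfe_{\sigma(j)}-\bfe_j$ for $j\in I$ form a triangular basis with diagonal entries $\pm1$. With the origin they span a simplex in $P$ of volume $1/n!$.

An interior point of this simplex determines $I$. Indeed, treat the neurons by decreasing $d(j)$ and subtract the contributions already found. The sign of the remaining $j$th coordinate tells whether $j\in I$, and its absolute value is the next coefficient. Thus the $2^n$ simplices have disjoint interiors.
\end{proof}

\begin{remark}
Both bounds are attained. The upper bound is attained by a fully connected recurrent network. In a chain with biases, the balance equations give $x_{i+1}$ successively as a polynomial of degree $2^i$ in $x_1$. The output imposes $x_{n+1}=1$, so $D=2^n$. Thus the case solved in \cite{baldi} loses its closed form when biases are included and there are three or more hidden layers.
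\end{remark}

\subsection{Consequences}

\begin{theorem}[Closed Forms with Biases]\label{thm:stars}
An architecture in which every hidden neuron has a bias is solvable if and only if every component of its hidden graph is a star.
\end{theorem}

\begin{proof}
Stars are solvable by Proposition \ref{prop:star}. Conversely, take a component of a solvable architecture, and keep only one leaf from each family of twins. The result is solvable by Proposition \ref{prop:minor}. Theorem \ref{thm:bias} gives $D\le4$, and hence $n\le2$. A single neuron is a star.

For $n=2$, we can label the neurons so that the edges $1\to2$ and $2\to0$ are present. With the bias edges, these give $D=4$. Adding either $1\to0$ or $2\to1$ gives a pentagon with $D=5$. So neither edge is present, and restoring the twins gives a star.
\end{proof}

\begin{theorem}[No Reduction to Smaller Problems]\label{thm:noreduction}
In the setting of Theorem \ref{thm:bias}, suppose that the network is not a star. Let the costs be positive numbers that are algebraically independent over $\Q$, as holds almost surely. Then each $x_i^*$ has degree $D$ over $\Q(a)$, and it cannot be computed from the costs by finitely many of the following steps:
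\begin{enumerate}
\item an arithmetic operation or a radical;
\item taking a root of a polynomial of degree less than $D$;
\item balancing a proper subset of the hidden neurons jointly and exactly, with the other neurons held fixed, for any previously computed positive costs.
\end{enumerate}
\end{theorem}

\begin{proof}
The Galois group over $\Q(a)$ contains $\Gal(G)$, so it is $S_D$, with $D\ge5$. No coordinate vanishes identically on $V_1$, so distinct critical points have distinct $i$th coordinates. Hence $x_i^*$ generates $\Q(a,x^*)$ and has degree $D$.

By Section \ref{sec:tower}, it remains to show that a step of type (3) has degree less than $D$. Fixing neuron $j$ merges it into node $0$, and replaces $P$ by its projection $P'$ along $\bfe_j$. The length of the fibers of this projection is a concave function on $P'$. It exceeds $1$ at the origin, because $\bfe_j\in P$ and $0$ is interior to $P$. Thus $n\vol(P)>\vol(P')$, and $D$ decreases strictly each time a neuron is fixed.

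Finally, the output of the step is a nondegenerate critical point of the smaller problem, and so are its conjugates. Nondegenerate critical points persist when the costs are perturbed. Their number is therefore at most the generic number for the smaller problem, which is less than $D$.
\end{proof}

\begin{remark}
By Hilbert's irreducibility theorem \cite[Chapter 3]{serre}, the same conclusions hold for a set of positive integer cost vectors of density one.
\end{remark}

\section{Layered Networks without Biases}

We now consider architectures without biases in which every connection joins one layer to the next. The inputs form the first layer and the outputs form the last. Any subset of the connections may be present. It is convenient to keep the merged inputs $s$ separate from the merged outputs $t$, and to let a single edge stand for a chain of connections.

\subsection{Graded Networks and Substitution}

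\begin{definition}[Graded Network]
A graded network is an acyclic directed graph, possibly with parallel edges, with one source $s$, one sink $t$, and an integer level $\ell(i)$ for each node, such that each edge $e=(j\to i)$ has positive length $l_e=\ell(i)-\ell(j)$. Given parameters $q_e>0$, its balanced state minimizes
\begin{equation}\label{eq:graded}
R(x)=\sum_e l_ef_e,\qquad f_e=\Bigl(q_e\frac{x_i}{x_j}\Bigr)^{1/l_e},\qquad x_s=x_t=1 .
\end{equation}
The network is solvable if this state can be expressed by radicals over $\C(q)$.
\end{definition}

Balance again means that $f$ is conserved at every inner node. A layered architecture is a graded network with $l_e=1$ and $q_e=a_e$. Multiplying all the lengths by a common factor preserves solvability, since it amounts to taking roots of $x$ and $q$. So does passing to the \emph{mirror image}, in which the edges are reversed and $x$ is replaced by $1/x$.

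Two edges in series are solvable, since their common flow satisfies $f^{l_1+l_2}=q_1q_2$. Two parallel edges have no inner node and are trivially solvable. The \emph{height} of a graded network is $\ell(t)-\ell(s)$, and a network of height $h$ can be substituted for any edge of length $h$. A \emph{subnetwork} is a subgraph with one source and one sink, which need not be $s$ and $t$.

\begin{proposition}[Substitution]\label{prop:subst}
\leavevmode
\begin{enumerate}
\item Substituting a solvable network for an edge of a solvable network gives a solvable network.
\item Subdividing an edge does not affect solvability.
\item Every subnetwork of a solvable network is solvable.
\end{enumerate}
\end{proposition}

\begin{proof}
Let a network $M$ of height $h$ be substituted for an edge $s'\to t'$. For the nodes of $M$, write
\[
x_i=x_{s'}\,\rho^{\ell(i)-\ell(s')}\,y_i,\qquad \rho=(x_{t'}/x_{s'})^{1/h}.
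\]
Then $y_{s'}=y_{t'}=1$, and the cost of $M$ is $\rho R_M(y)$. Whatever the rest of the network, the optimal $y$ is thus the balanced state $y^*$ of $M$ alone. Moreover, $M$ acts as a single edge with parameter $q_M=(R_M(y^*)/h)^h$. This proves (1). It also shows that if the whole network is solvable, then so is $M$.

If $M$ is a path, then $q_M$ is the product of its parameters and can be taken as one of the independent variables. This proves (2).

For (3), subdivide all the edges to length one. Extend the subnetwork by a path from $s$ to its source and a path from its sink to $t$. Because of the levels, these paths meet it only at its ends. Once $s$ and $t$ are identified, the extended subnetwork is strongly connected, so it is solvable by Proposition \ref{prop:minor}. It is obtained by substituting the subnetwork into a path, so the subnetwork is solvable as well.
\end{proof}

\subsection{Bridges}

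\begin{definition}[Bridge]
A bridge $(s,u,w,t)$ is a graded network with four nodes, called corners, and the five edges $su$, $sw$, $uw$, $ut$, $wt$. Let $\alpha$, $\mu$, $\beta$ be the lengths of $su$, $uw$, $wt$. The bridge is regular if $\alpha=\mu=\beta$.
\end{definition}

\begin{proposition}[Solution of the Bridge]\label{prop:bridge}
Write $\alpha/(\alpha+\mu)=k/m$ and $\beta/(\beta+\mu)=k'/m'$ in lowest terms. Up to radicals, balancing the bridge is equivalent to solving one equation of degree $N=mm'$ with Galois group $S_N$. In particular, a bridge is solvable if and only if it is regular.
\end{proposition}

\begin{proof}
Define positive numbers $y$, $Z$, $r_1$, $r_2$ by
\[
y^{m-k}=\frac{f_{su}}{f_{sw}},\qquad Z=\frac{f_{wt}}{f_{ut}},\qquad
r_1^\mu=\frac{q_{su}q_{uw}}{q_{sw}},\qquad r_2^\mu=\frac{q_{uw}q_{wt}}{q_{ut}} .
\]
Conservation of flow gives
\[
\frac{f_{uw}}{f_{sw}}=\frac{y^{m-k}Z-1}{1+Z},\qquad \frac{f_{uw}}{f_{ut}}=\frac{y^{m-k}Z-1}{1+y^{m-k}} .
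\]
By \eqref{eq:graded}, the two triangles of the bridge give
\[
y^k\,\frac{f_{uw}}{f_{sw}}=r_1,\qquad Z^{k'/(m'-k')}\,\frac{f_{uw}}{f_{ut}}=r_2 .
\]
The first equation yields $Z=(y^k+r_1)/(y^m-r_1)$, and hence $f_{uw}/f_{ut}=r_1/(y^m-r_1)$. The second then becomes
\begin{equation}\label{eq:bridge}
\frac{(y^k+r_1)^{k'}}{(y^m-r_1)^{m'}}=\Bigl(\frac{r_2}{r_1}\Bigr)^{m'-k'} .
\end{equation}
The value of $y$ determines all the ratios of flows. The relation $f_{su}^{\alpha}f_{ut}^{\mu+\beta}=q_{su}q_{ut}$ then gives the flows, and hence $x^*$, with one more radical. Conversely, $y$ is obtained from $x^*$ by radicals.

Substituting $y=r_1^{1/m}z$ turns \eqref{eq:bridge} into
\[
g_\eta(z):=\frac{(z^k+\eta)^{k'}}{(z^m-1)^{m'}}=Q,
\]
where $\eta$ and $Q$ are independent monomials in the $q_e$ with rational exponents. Apart from zeros and poles, the critical points of $g_\eta$ are the point $0$, with local degree $k$ (if $k\ge2$), and the $m$ roots $z_1,\dots,z_m$ of
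\[
(N-kk')z^m+N\eta z^{m-k}+kk'=0 .
\]
At $\eta=0$ these roots are simple, and they have a common $m$th power different from $0$ and $1$. Since $z_i$ is critical, the logarithmic derivative of its critical value with respect to $\eta$ is $k'/(z_i^k+\eta)$. At $\eta=0$ these numbers are distinct, because $\gcd(k,m)=1$.

So for small $\eta\ne0$ the $m$ critical values are distinct. They also differ from $g_\eta(0)=\pm\eta^{k'}$, which tends to $0$. Finally, $g_\eta$ is not a proper power, because $\gcd(k',m')=1$. Proposition \ref{prop:criterion} in the Appendix shows that the group is $S_N$. Since $m,m'\ge2$, we have $N\le4$ exactly when $m=m'=2$, that is, when the bridge is regular.
\end{proof}

\begin{remark}
For the regular bridge, \eqref{eq:bridge} is the quartic $r_2(y^2-r_1)^2=r_1(y+r_1)$.
\end{remark}

\subsection{Two Further Obstructions}
Take the regular bridge with levels $0,1,2,3$. Subdivide $sw$ by a node $u'$ at level $1$, and $ut$ by a node $w'$ at level $2$. Let $O_1$ be obtained by adding an edge $u'\to t$, and let $O_2$ be obtained by adding instead an edge $u'\to w'$. Thus $O_2$ is the fully connected network with two hidden layers of two neurons.

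\begin{proposition}\label{prop:obstructions}
Neither $O_1$ nor $O_2$ is solvable.
\end{proposition}

\begin{proof}
In both networks, identify $s$ with $t$ and contract the cycle $s\to u\to w'\to t$. By Propositions \ref{prop:minor} and \ref{prop:subst}, it suffices to show that the contracted problems are not solvable. Their remaining nodes are $u'$ and $w$.

In the case of $O_2$, both nodes have edges from and to node $0$, and there is an edge $u'\to w$. This is the architecture of the Basic Example, and its group is $S_5$ by Theorem \ref{thm:bias}.

In the case of $O_1$, put $x_{u'}=\xi^2$. After a square root is taken in one parameter, the cost is
\[
a_1\xi^2+\frac{2a_2}{\xi}+\Bigl(a_3+\frac{a_4}{\xi^2}\Bigr)x_w+\frac{a_5}{x_w}.
\]
Eliminating $x_w$ from the balance equations gives $(a_1\xi^3-a_2)^2(a_3\xi^2+a_4)=a_4^2a_5$. With $\xi=(a_2/a_1)^{1/3}z$, this becomes
\[
g_\eta(z):=(z^3-1)^2(z^2+\eta)=Q,
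\]
where $\eta$ and $Q$ can replace $a_4$ and $a_5$ as independent variables. We have
\[
g_\eta'(z)=2z(z^3-1)(4z^3+3\eta z-1).
\]
At the three roots $z_i$ of the last factor, the critical values have logarithmic derivatives $1/(z_i^2+\eta)$, which are distinct at $\eta=0$. So for small $\eta\ne0$ these values are distinct, and they differ from $g_\eta(0)=\eta$. Since $g_\eta$ has a simple zero, it is not a proper power. By Proposition \ref{prop:criterion}, the group is $S_8$.
\end{proof}

\subsection{Classification}

We use the following classical theorem \cite{duffin,valdes}. An acyclic directed graph with one source and one sink can be generated from a single edge by series and parallel replacements if and only if it contains no subdivision of the bridge.

\begin{theorem}[Closed Forms without Biases]\label{thm:layered}
A graded network, and in particular a layered architecture without biases, is solvable if and only if it can be generated from a single edge by repeatedly replacing an edge with two edges in series, two edges in parallel, or a regular bridge.
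\end{theorem}

\begin{proof}
Call such networks \emph{constructible}. They are solvable by Propositions \ref{prop:subst} and \ref{prop:bridge}. For the converse, let $\mathcal N$ be solvable, and proceed by induction on the number of edges. By the preceding propositions, $\mathcal N$ contains no subdivided irregular bridge. Nor does it contain a subdivided and rescaled copy of $O_1$, of $O_2$, or of their mirror images.

If $\mathcal N$ contains no subdivided bridge at all, then it is series--parallel and we are done. Otherwise, take a subdivided bridge $(s_0,u,w,t_0)$. It is regular, so we can normalize the levels to place its corners at $0,1,2,3$. Call its five paths \emph{branches}. Add a path from $s$ to $s_0$ and a path from $t_0$ to $t$, call their union the \emph{outer part}, and let $W$ be the resulting subgraph. Thus $W$ has six parts, and two distinct nodes lie in at most one common part. An \emph{ear} is a directed path whose ends are in $W$, and which has no other node and no edge in $W$.

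\smallskip\noindent
(1) \emph{The two ends of every ear lie in a common part.} Suppose that an ear from $j$ to $i$ violates this. Let the \emph{spine} be the path of $W$ through $s,s_0,u,w,t_0,t$. The remaining nodes of $W$ form the interior $U$ of the branch $s_0w$ and the interior $U'$ of the branch $ut_0$.

Suppose first that both ends are on the spine. Say that two intervals \emph{cross} if their four endpoints are distinct and alternate. Assume that $[\ell(j),\ell(i)]$ crosses neither $[0,2]$ nor $[1,3]$. Then an end with level in $(0,2)$ forces both levels into $[0,2]$, and an end with level in $(1,3)$ forces both into $[1,3]$. So both ends lie in the outer part, or both lie in one of the branches $s_0u$, $uw$, $wt_0$, contrary to assumption.

Thus there is a crossing, and the ear, the crossed branch, and the spine contain a bridge. This bridge is regular only if $[\ell(j),\ell(i)]$ is $[-1,1]$, $[0,2]$, $[1,3]$, or $[2,4]$. In the two middle cases the ends lie in a common branch. In the first case $(j,s_0,u,t_0)$ is an irregular bridge, whose branch $s_0t_0$ runs through $U$ and $w$. The last case is the mirror image of the first.

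Suppose next that some end is off the spine. Passing to the mirror image if necessary, we may assume that an end lies in $U$. The table lists every possibility, together with a subdivided bridge contained in the union of $W$ and the ear.
\begin{center}
\small
\begin{tabular}{|l|l|l|l|}
\hline
Start $j$ & End $i$ & Bridge & When it is regular\\
\hline
$U$ & spine, $0<\ell(i)\le1$ & $(s_0,j,i,w)$ & never\\
$U$ & spine, $1<\ell(i)<3$, $i\ne w$ & $(s_0,u,i,t_0)$ & never\\
$U$ & spine, $\ell(i)\ge3$ & $(s_0,j,w,i)$ & $\ell(j)=1$, $i=t_0$\\
$U$ & $U'$ & $(s_0,j,i,t_0)$ & $\ell(j)=1$, $\ell(i)=2$\\
spine, $\ell(j)<1$, $j\ne s_0$ & $U$ & $(j,u,w,t_0)$ & never\\
spine, $1\le\ell(j)<2$ & $U$ & $(s_0,j,i,w)$ & never\\
$U'$ & $U$ & $(s_0,j,i,t_0)$ & never\\
\hline
\end{tabular}
\end{center}
In the second row the branch $s_0i$ runs through $j$, and in the fifth row the branch $jw$ runs through $i$. In the other rows the ear is itself a branch. In the two regular cases, the original bridge and the ear form a copy of $O_1$ and of $O_2$, respectively. Every case is thus impossible. Note that the argument applies to any choice of $W$.

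\smallskip\noindent
(2) \emph{Ears attached to different parts do not meet.} Let $\pi$ be an ear with both ends in a branch $B$, and let $\pi'$ be an ear that shares an inner node with $\pi$. We claim that both ends of $\pi'$ are in $B$. Suppose its start $j$ is not; the other case is symmetric. Reroute $B$ along $\pi$ to obtain a new subgraph $W$ with the same corners. The segment of $\pi'$ from $j$ to its first meeting with $\pi$ is an ear of the new $W$. It joins a node outside the rerouted branch to an inner node of that branch, which contradicts (1).

\smallskip\noindent
(3) \emph{Decomposition.} Every edge outside $W$ lies on an ear, as one sees by extending it backward and forward until it reaches $W$. For each branch $B$, let $\mathcal N_B$ be the union of $B$ and all the ears with both ends in $B$. By (1) and (2), the five subnetworks $\mathcal N_B$ meet only at corners, and each contains all the edges incident to its inner nodes. By (1), together they also contain all the edges incident to $u$ or $w$.

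Their union $M$ is therefore a regular bridge with the $\mathcal N_B$ substituted for its edges, and it is attached to the rest of $\mathcal N$ only at $s_0$ and $t_0$. Let $\mathcal N'$ be obtained by replacing $M$ with a single edge. The $\mathcal N_B$ are subnetworks of $\mathcal N$, and so is a subdivision of $\mathcal N'$. All six networks are thus solvable. They have fewer edges than $\mathcal N$, so they are constructible by induction. Hence $\mathcal N$ is constructible.
\end{proof}

\section{Fully Connected Networks}

\begin{theorem}[Fully Connected Networks]
Consider a fully connected feedforward network with $h$ hidden layers of widths $n_1,\dots,n_h$, and let $n=n_1+\dots+n_h$.
\begin{enumerate}
\item With biases, it is solvable if and only if $h=1$, or $h=2$ and $n_2=1$.
\item Without biases, it is solvable if and only if no two consecutive hidden layers both have width at least two.
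\item Suppose that $h\ge2$ and all the widths are at least two. Any computation of the balanced state by arithmetic, radicals, and roots of polynomials uses a polynomial of degree at least $2^n$ with biases, and at least $2^{n-h}$ without biases.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (1) follows from Theorem \ref{thm:stars}. In part (2), two consecutive hidden layers of width at least two give a subnetwork $O_2$, and otherwise the network is series--parallel.

In part (3) with biases, the hidden graph is connected and has no leaves, so Theorem \ref{thm:bias} and Section \ref{sec:tower} apply. Without biases, contract one path from input to output. Each of the remaining $n-h$ neurons then has an edge from node $0$ and an edge to node $0$. Their hidden graph is connected, has no leaves, and is not a star. By Theorem \ref{thm:bias} and Proposition \ref{prop:minor}, the Galois group has a subquotient $S_D$ with $D\ge\max(5,2^{n-h})$, and Section \ref{sec:tower} applies again.
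\end{proof}

\begin{remark}
The autoencoder used in the simulations of \cite{baldi} has $650$ hidden neurons in five layers. The two lower bounds are then $2^{650}$ and $2^{645}$.
\end{remark}

\section{Discussion}

\subsection{Theory}
The different behavior of the two settings has a simple source. Without biases, all the paths between two nodes of a layered network have the same length. A part attached at two nodes then responds to its surroundings through a single power law, and it can be solved separately. Biases tie every neuron to the visible units and prevent this separation, except for twins.

Some cases remain open. We have not classified the architectures in which only some hidden neurons have biases, or the architectures without biases that have skip or recurrent connections. Proposition \ref{prop:minor} gives obstructions for them, but not a complete list. The same question can also be asked for the bi-power units of \cite{baldi} with rational exponents.

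\subsection{Algorithms}
For the networks of Theorems \ref{thm:stars} and \ref{thm:layered}, iteration is unnecessary. Given the decomposition of a constructible network, one pass collapses it to a single edge and a second pass recovers the multipliers. This takes one quartic per bridge, and a number of powers, radicals, and arithmetic operations that is linear in the number of edges.

For the other networks in the two settings, no formula by radicals can replace iteration. These statements concern exact values only. The underlying optimization problem is convex, and iterative balancing approximates its solution efficiently \cite{cai}.

\section{Conclusion}
With biases, the balanced state has a closed form only for disjoint stars. For any other connected hidden graph without twins, it has a full symmetric Galois group of exponential degree, and it cannot be assembled from the balanced states of proper subsets of the neurons. Without biases, the solvable layered architectures are exactly those generated by series composition, parallel composition, and regular bridges. In both classifications, every closed form that exists needs nothing beyond radicals and quartic equations.

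\appendix
\section{A Criterion for Rational Functions}

The following is a variant of a classical argument. A critical point is called simple if its local degree is two.

\begin{proposition}\label{prop:criterion}
Let $g$ be a rational function of degree $N$ that is not a proper power. Suppose that its critical points with values in $\C^*$ have pairwise distinct values. Suppose also that they consist of $m\ge1$ simple points and at most one further point, of local degree $k\le m$. Then the Galois group of $g(z)=Q$ over $\C(Q)$ is $S_N$.
\end{proposition}

\begin{proof}
A loop around the value of a simple critical point acts as a transposition, and a primitive group containing a transposition is the full symmetric group. By L\"uroth's theorem, it thus suffices to rule out $g=g_1\circ g_2$ with $\deg g_1\ge2$ and $r=\deg g_2\ge2$.

Suppose that $g_1$ has a critical point $\xi$ with value in $\C^*$. All the points of $g_2^{-1}(\xi)$ are critical for $g$ and have the same value, so there is only one. At this point $g_2$ has local degree $r$, and $g$ has local degree at least $2r\ge4$. It must be the further point, so $2r\le k$. By the same reasoning, none of the $m$ simple points is mapped to a critical point of $g_1$, so all of them are critical for $g_2$. The Riemann--Hurwitz formula for $g_2$ gives $2r-2\ge(r-1)+m$. Hence $r>m\ge k$, a contradiction.

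So $g_1$ is branched only over $0$ and $\infty$, and it is a power of a M\"obius transformation. Then $g$ is a proper power, which was excluded.
\end{proof}

\end{document}
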